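# The Size of Approximately Equivalent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the minimal $\epsilon$-equivalent model of an MDP can be, in the $L_1$ sense of Even-Dar and Mansour. Let $C=\sum_y\max_{x,a}P(x,y,a)$. Every MDP, whatever its number of states, has an $\epsilon$-equivalent model whose size is at most a tower of twos of height $O(|A|C/\epsilon^2)$. This height is optimal in all three parameters. The tower is needed by any aggregation that preserves the values of its policies at every state, while a single exponential suffices for a given start distribution. For graphs, we show that regularizing the degrees alone requires height $\Theta(\epsilon^{-2})$, which strengthens the lower bound of Fox and Lovász for Szemerédi's regularity lemma. Finally, we characterize the sparse environments in which every reward function has a small model that is accurate at most states.

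## 1 Introduction

A Markov Decision Process (MDP) describes how the actions of an agent change its environment and what it earns from them. The description is often far too large to work with. A standard remedy is to merge states that behave alike, plan in the merged model, and carry the resulting policy back.

Even-Dar and Mansour [4] gave a sound meaning to "behave alike". Merged states should have close rewards, and their distributions over the merged states should be close in $L_1$. This condition refers to itself. Splitting a block repairs that block, but it also gives the other states new ways to differ. We ask when this process can be stopped: which MDPs have a small $\epsilon$-equivalent model, and how small is it?

Earlier work on this notion concerns computation. Exact minimization is polynomial [8], and approximate partitions were introduced in [2]. Finding the smallest one is NP-hard [4, 11], and [4] gives a $(2\sqrt{|S|},\sqrt{|S|})$-approximation in size and error. These results do not bound the optimum itself. Bounds independent of $|S|$ are known for weaker goals, such as recovering one near-optimal policy [10, 13].

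A related line of research is graph regularity [15]. Gowers [9] proved that regular partitions may need a tower number of parts. Fox and Lovász [5] showed that the height is $\Theta(\epsilon^{-2})$ when the error is the total irregularity. Garbe and Hladký [7] considered the much weaker requirement that only degrees be regular, and proved a lower bound of height $\Omega(\epsilon^{-1/3})$.

In this paper we prove a regularity lemma for MDPs with the optimal tower height. Suppose that every next state distribution is at most $C$ times some common distribution. We assume no continuity and no low rank. We show that the worst-case size of the minimal $\epsilon$-equivalent model is a tower of height
$$\Theta(|A|C/\epsilon^2).$$
The difficulty in the upper bound is that the definition constrains every state. The usual energy increment argument leaves exceptional states, and making them negligible raises the exponent of $1/\epsilon$. We avoid this by describing different states at different resolutions.

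The lower bound extends to graphs and to average error. It raises the exponent in [7] from $1/3$ to $2$, and it implies the lower bound of [5] by a short argument. We also show that $L_1$ closeness is forced by the performance guarantee of [4], so no other measure can give that guarantee and avoid the tower.

Finally, we treat sparse MDPs, where $C$ is typically of order $|S|$, and we allow a small fraction of exceptional states. Here we obtain bounds for each individual transition graph. Models of bounded size exist for all rewards exactly when deleting a small fraction of the states leaves only bounded reachable sets.

## 2 Model

**Definition 1.** *An MDP $M=(S,A,P,R)$ has finite sets of states and actions. Performing $a$ at $x$ gives reward $R(x,a)\in[0,1]$ and leads to $y$ with probability $P(x,y,a)$.*

We write $P(x,B,a)=\sum_{y\in B}P(x,y,a)$. The discount factor is $\gamma$, the value function of a stationary stochastic policy $\pi$ is $V_M^\pi$, and $V_{max}=1/(1-\gamma)$. Throughout, $0<\epsilon\le1/2$ and logarithms are binary.

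**Definition 2** ([4]). *A surjection $\phi:S\to\hat S$ is an $\epsilon$-homogeneous partition of $M$ if there is an MDP $\hat M=(\hat S,A,\hat P,\hat R)$ such that for all $x$ and $a$,*
$$|R(x,a)-\hat R(\phi(x),a)|\le\epsilon,\qquad \sum_{c\in\hat S}|P(x,\phi^{-1}(c),a)-\hat P(\phi(x),c,a)|\le\epsilon .$$

The sets $\phi^{-1}(c)$ are the *blocks*. Two MDPs are $\epsilon$-equivalent if they have a common such $\hat M$. Hence the size of the minimal $\epsilon$-equivalent MDP, denoted $k_\epsilon(M)$, is the least number of blocks in an $\epsilon$-homogeneous partition.

Given a partition, call two states *$\eta$-close* if, for every action, their rewards differ by at most $\eta$ and their distributions over blocks differ by at most $\eta$ in $L_1$. In an $\epsilon$-homogeneous partition, states of the same block are $2\epsilon$-close. Conversely, a partition is $\epsilon$-homogeneous if each block has a representative that is $\epsilon$-close to all its members.

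**Fact 1** ([4, Lemma 3]). *In the setting of Definition 2, every policy $\pi$ of $\hat M$ satisfies $|V_M^{\pi\circ\phi}(x)-V_{\hat M}^\pi(\phi(x))|\le\epsilon V_{max}^2$ for every $x$.*

**Definition 3.** *The mass of a state is $\mu(y)=\max_{x,a}P(x,y,a)$. The coverage of $M$ is $C=\mu(S)$.*

Thus $1\le C\le|S|$. Bounds on $C$ are a familiar assumption in approximate dynamic programming [12, 16]. We set $K=|A|C/\epsilon^2$. We also let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, rounding real arguments down.

## 3 Spectral Approximation of the Transitions

We first collect the estimates behind the spectral approach to regularity [6, 14]. On functions of pairs $(y,a)$ with $\mu(y)>0$, use the inner product
$$\langle f,g\rangle=\sum_{y,a}\mu(y)f(y,a)g(y,a).$$
Represent a state $x$ by the vector $p_x(y,a)=P(x,y,a)/\mu(y)$. Its entries lie in $[0,1]$, so $\|p_x\|^2\le|A|$.

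Let $E_N$ be the orthogonal projection on the top $N$ eigenvectors of the operator $f\mapsto\sum_x\mu(x)\langle p_x,f\rangle p_x$. It is the identity if $N$ exceeds the dimension. For a family $\mathcal B$ of disjoint sets of states, define the seminorm
$$|f|_{\mathcal B}=\max_a\sum_{B\in\mathcal B}\Big|\sum_{y\in B}\mu(y)f(y,a)\Big| .$$
Then $|p_x-p_{x'}|_{\mathcal B}=\max_a\sum_{B\in\mathcal B}|P(x,B,a)-P(x',B,a)|$.

**Lemma 1.** *For all $f$, $\mathcal B$ and $N$,*
$$|f|_{\mathcal B}\le\sqrt{\mu(\textstyle\bigcup\mathcal B)}\,\|f\|,\tag{1}$$
$$\sum_x\mu(x)\langle p_x-E_Np_x,f\rangle^2\le\frac{|A|C}{N}\|f\|^2,\tag{2}$$
$$\sum_x\mu(x)\,|p_x-E_Np_x|_{\mathcal B}^2\le\frac{|\mathcal B||A|^2C^2}{N}.\tag{3}$$

*Proof.* Inequality (1) is Cauchy–Schwarz. The operator is positive semidefinite with trace at most $|A|C$. Its eigenvalues after the first $N$ are therefore at most $|A|C/N$, which gives (2). For (3), use $|r|_{\mathcal B}^2\le|\mathcal B|\sum_{a,B}\langle r,1_{B\times\{a\}}\rangle^2$ and apply (2) to each indicator. □

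Choose greedily a maximal subset of the points $E_Np_x$ whose pairwise distances exceed $\epsilon/\sqrt C$. By a volume bound it has at most $(3\sqrt K)^N$ points. The *$N$-label* of $x$ consists of the chosen point nearest to $E_Np_x$ and the numbers $\lfloor R(x,a)/\epsilon\rfloor$. The number of $N$-labels is at most
$$q(N)=(2/\epsilon)^{|A|}(3\sqrt K)^N .$$
Two states with the same $N$-label have rewards within $\epsilon$ and satisfy
$$\|E_Np_x-E_Np_{x'}\|\le2\epsilon/\sqrt C.\tag{4}$$

## 4 A Small $\epsilon$-Equivalent Model

We begin with the idea. We fix a rapidly growing sequence of resolutions, and group each state according to its label at one of them. A finely described state exposes fine differences between the states that lead to it. By (1), this matters little if the finely described states have small mass. We arrange for that mass to drop by a factor of four from each resolution to the next.

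Let $L\ge1$ be the least integer with $C4^{-L}\le\epsilon$, and define
$$N_0=1,\qquad N_{u+1}=\big\lceil L^4|A|^2C^2q(N_u)/\epsilon^3\big\rceil,$$
$$d_u(x)=\|E_{N_{u+1}}p_x-E_{N_u}p_x\|,\qquad F_u(x)=\sum_{i\ge0}2^{-i}d_{u+i}(x).$$
The next lemma finds one starting resolution that works for all mass scales together.

**Lemma 2.** *There is an integer $0\le t\le22K$ such that for every $j\ge0$,*
$$\mu\{x:F_{t+j}(x)>2^j\epsilon/\sqrt C\}\le C4^{-j-1}.$$

*Proof.* Orthogonality gives $\sum_ud_u(x)^2\le|A|$. Since $F_u^2\le2\sum_i2^{-i}d_{u+i}^2$, we get $\sum_uF_u(x)^2\le4|A|$. For any $z\ge0$, the powers $4^j<z$ with $j\ge 0$ sum to at most $4z/3$. Taking $z=CF_u(x)^2/\epsilon^2$ yields
$$\sum_{u,j\ge0}4^j\,\mu\{F_u>2^j\epsilon/\sqrt C\}\le\frac{4C}{3\epsilon^2}\sum_x\mu(x)\sum_uF_u(x)^2\le\frac{16}{3}CK .$$
Call $(u,j)$ bad if its term exceeds $C/4$. There are fewer than $22K$ bad pairs. A bad pair rules out only the single value $t=u-j$, so some $t\le22K$ remains. □

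Fix this $t$, and write $p_x^j=E_{N_{t+j}}p_x$.

> **Input:** MDP $M$, precision $\epsilon$
> **Output:** A partition of $S$
>
> 1. Let the *level* of $x$ be the least $j\in\{0,\dots,L-1\}$ with $F_{t+j}(x)\le2^j\epsilon/\sqrt C$, or $L$ if there is none.
> 2. For $j<L$, let $\mathcal B_j$ be the partition of the states of level $j$ by their $N_{t+j}$-labels. Let $\mathcal B=\bigcup_{j<L}\mathcal B_j$.
> 3. Let $Z$ consist of the states of level $L$ and all $x$ such that $|p_x-p_x^l|_{\mathcal B_i}>\epsilon/L$ for some $0\le i<l\le L$.
> 4. Partition $Z$ by the numbers $\lfloor R(x,a)/\epsilon\rfloor$ and $\lfloor|\mathcal B|\,P(x,B\setminus Z,a)/\epsilon\rfloor$, for $a\in A$ and $B\in\mathcal B$.
> 5. Return the parts of $Z$ and the nonempty sets $B\setminus Z$, $B\in\mathcal B$.

**Algorithm 1:** Partitioning at several resolutions

**Lemma 3.** *For $j\le L$, the states of level at least $j$ have mass at most $C4^{-j}$. Also, $\mu(Z)\le2\epsilon$.*

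*Proof.* The first claim is trivial for $j=0$. For $j\ge1$, such a state fails the test of Step 1 at $j-1$, so Lemma 2 applies. In particular, level $L$ has mass at most $\epsilon$.

By (3) and Markov's inequality, a pair $i<l$ in Step 3 contributes mass at most
$$\frac{q(N_{t+i})|A|^2C^2}{N_{t+i+1}}\cdot\frac{L^2}{\epsilon^2}\le\frac{\epsilon}{L^2}.$$
There are at most $L^2$ pairs. □

**Lemma 4.** *Any two states in the same block of the output are $10\epsilon$-close.*

*Proof.* Rewards within a block differ by at most $\epsilon$. Let $x\notin Z$ have level $j$, and consider $p_x-p_x^j$. For $i<j$, its seminorm on $\mathcal B_i$ is at most $\epsilon/L$ by Step 3. On $\mathcal B_i$ with $i\ge j$, write it as
$$(p_x-p_x^{i+1})+\sum_{l=j}^{i}(p_x^{l+1}-p_x^l).$$
The first term again contributes at most $\epsilon/L$. The difference with index $l$ appears only on blocks of level at least $l$. Summing over $i$, and using (1) and Lemma 3,
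$$|p_x-p_x^j|_{\mathcal B}\le\epsilon+\sum_{l\ge j}\sqrt C\,2^{-l}d_{t+l}(x)=\epsilon+\sqrt C\,2^{-j}F_{t+j}(x)\le2\epsilon .$$
Together with (1) and (4), this gives $|p_x-p_{x'}|_{\mathcal B}\le6\epsilon$ for $x,x'\in B\setminus Z$.

We always have $|P(x,y,a)-P(x',y,a)|\le\mu(y)$. Removing $Z$ from the sets of $\mathcal B$ therefore adds at most $\mu(Z)$ to the distance, and the blocks inside $Z$ add at most $\mu(Z)$ more. The total is at most $10\epsilon$.

For two states in the same part of $Z$, Step 4 gives distance at most $\epsilon+\mu(Z)\le3\epsilon$. □

We obtain the upper bound.

**Theorem 1.** *Every MDP with coverage $C$ satisfies $k_\epsilon(M)\le\mathrm{tow}(O(|A|C/\epsilon^2))$.*

*Proof.* The numbers $|A|$, $C$, $1/\epsilon$ and $L$ are all $O(K)$. Hence $N_{u+1}\le2^{(N_u+K)^{O(1)}}$, and so $N_u\le\mathrm{tow}(O(u+K))$. Since $t+L=O(K)$, we have $|\mathcal B|\le Lq(N_{t+L})\le\mathrm{tow}(O(K))$. Step 4 creates at most $(2/\epsilon)^{|A|}(2|\mathcal B|/\epsilon)^{|A||\mathcal B|}$ further blocks. Run the algorithm with precision $\epsilon/10$ and apply Lemma 4. □

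Apart from one eigendecomposition, the construction uses polynomially many arithmetic operations, since $N_u$ can be capped at $|S||A|$.

## 5 A Matching Lower Bound

A state will be a string of symbols from rapidly growing alphabets. We show that a partition which reveals one symbol must also reveal the next. The hierarchy of scales is due to Gowers [9]. The use of $\epsilon^{-2}$ perturbations of size about $\epsilon$, stopped before their sum grows large, is due to Fox and Lovász [5]. Our analysis compares pairs of states inside one large set. This set loses only a summable amount of measure, so errors do not build up across scales.

Let $n_0=1024$, $n_i=2^{n_{i-1}/16}$ and $\Sigma_i=\{1,\dots,n_i\}$. By induction, $n_i\ge32\,\mathrm{tow}(i)$. All expectations and measures in this section are uniform.

**Lemma 5.** *For $i\ge1$ there is a matrix $H_i:\Sigma_i\times\Sigma_{i-1}\to\{\pm1\}$ such that:*

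1. *all row and column sums are zero;*
2. *two distinct rows differ in at least a quarter of their entries;*
3. *the operator $f\mapsto\mathbb E_\tau H_i(\cdot,\tau)f(\tau)$ and its adjoint have $L_2$ norm at most $\sqrt{2/n_{i-1}}$.*

*Proof.* Let $m=n_{i-1}/2$ and choose $w_1,\dots,w_m\in\mathbb F_2^{m/8}$ at random. The probability that they are not distinct and nonzero is at most $m^22^{-m/8}$. By Hoeffding's inequality, the probability that some $\sigma\ne0$ has $\sigma\cdot w_z=1$ for fewer than $m/4$ indices $z$ is at most $(2/e)^{m/8}$. Since $m\ge512$, both events can be avoided.

Index the rows by $\sigma\in\mathbb F_2^{m/8}$ and the columns by pairs $(z,\pm)$, and set $H_i(\sigma,(z,\pm))=\pm(-1)^{\sigma\cdot w_z}$. The first two properties follow. By orthogonality of characters, the image of $f$ has squared norm
$$\sum_z\big(f(z,+)-f(z,-)\big)^2/n_{i-1}^2\le(2/n_{i-1})\,\mathbb Ef^2. \qquad □$$

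Let $\Omega=\Sigma_0\times\dots\times\Sigma_h\times\{1,\dots,N\}$. The last coordinate is needed only for graphs. Fix $\delta\le1/60$ and let $b=\lfloor1/(3200\delta^2)\rfloor$. For $t\le h-b$, the *kernel based at $t$* is the function $U=U_{t+b}$ on $\Omega\times\Omega$ defined by $U_t=0$ and
$$U_i(x,y)=U_{i-1}(x,y)+\delta\,\alpha_{i-1}(x,y)\big(H_i(x_i,y_{i-1})+H_i(y_i,x_{i-1})\big).$$
Here $\alpha_i$ is the indicator of $|U_i|\le1/5$. The kernel is symmetric and $|U|\le1/4$. Both $U_i$ and $\alpha_i$ depend only on coordinates $t,\dots,i$ of their arguments.

For a map $\psi$ on $\Omega$, write $\|f\|_\psi=\sum_c|\mathbb E_yf(y)1[\psi(y)=c]|$. Merging values of $\psi$ cannot increase this quantity.

**Lemma 6.** *Let $t\le i\le t+b$.*

1. *For every $x$, $\Pr_y[\alpha_i(x,y)=0]\le1/16$.*
2. *For every $\psi$ with at most $q$ values, $\mathbb E_x\|U(x,\cdot)-U_i(x,\cdot)\|_\psi\le6\delta\sqrt{q/n_i}$.*

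*Proof.* Fix $x$. Each of the sequences $(H_j(x_j,y_{j-1}))_j$ and $(H_j(y_j,x_{j-1}))_j$ consists of independent unbiased signs. If $\alpha_i=0$, then a partial sum of one of them exceeds $1/(10\delta)$ in absolute value. By Kolmogorov's inequality this has probability at most $200\delta^2b\le1/16$.

For the second part, fix $j>i$ and a value $c$ of $\psi$, taken with probability $w_c$. We claim that both
$$\mathbb E_x\big|\mathbb E_y\,\alpha_{j-1}H_j(x_j,y_{j-1})1[\psi=c]\big|\quad\text{and}\quad\mathbb E_x\big|\mathbb E_y\,\alpha_{j-1}H_j(y_j,x_{j-1})1[\psi=c]\big|$$
are at most $\sqrt{2w_c/n_{j-1}}$.

For the first expression, fix $x_0,\dots,x_{j-1}$ and let $f(\tau)=\mathbb E_y[\alpha_{j-1}1[\psi=c]\mid y_{j-1}=\tau]$. Then $\mathbb Ef^2\le w_c$, and Lemma 5 bounds the average over $x_j$.

For the second, condition on $y_{<j}=(y_0,\dots,y_{j-1})$ and move that average outside the absolute value. The factor $\alpha_{j-1}$ is now constant in the inner expectation, and we bound it by one. Apply the adjoint bound of Lemma 5 to $f(\sigma)=\Pr[\psi=c\mid y_{<j},\,y_j=\sigma]$, which does not depend on $x$. Averaging over $y_{<j}$ with Jensen's inequality proves the claim.

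Finally, sum over $c$ and $j$, using $\sum_c\sqrt{w_c}\le\sqrt q$ and $\sum_{j>i}n_{j-1}^{-1/2}\le2n_i^{-1/2}$. □

Say that a partition $\phi$ of $\Omega$ *reveals coordinate $i$ on $G$* if any two points of $G$ in the same block agree in that coordinate. In that case there is a *decoder*: a map $\psi:\Omega\to\Sigma_i$ that is constant on blocks and satisfies $\psi(y)=y_i$ on $G$. Put $\theta_i=192\sqrt{n_{i-1}/n_i}$, and note that $\sum_{i\ge1}\theta_i<2^{-18}$.

**Lemma 7.** *Let $U$ be the kernel based at $t$, let $\theta=\sum_{i=t+1}^{t+b}\theta_i$, and let $G$ have measure at least $31/32+\theta$. Suppose that $\phi$ reveals coordinate $t$ on $G$, and that*
$$\|U(x,\cdot)-U(x',\cdot)\|_\phi\le\delta/8$$
*for all $x,x'\in G$ in the same block. Then, after removing measure at most $\theta$ from $G$, the partition reveals coordinates $t,\dots,t+b$ on $G$.*

*Proof.* Suppose that coordinates $t,\dots,i-1$ are revealed on the current set $G$. Let $\psi$ be a decoder for coordinate $i-1$. It errs on measure at most $1/32$. Remove from $G$ every $x$ with $\|U(x,\cdot)-U_i(x,\cdot)\|_\psi>\delta/32$. By Lemma 6 and Markov's inequality, this removes measure at most $\theta_i$.

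Assume that two remaining points $x,x'$ lie in one block and $x_i\ne x_i'$. They agree in coordinates $t,\dots,i-1$, so
$$U_i(x,y)-U_i(x',y)=2\delta\,\alpha_{i-1}(x,y)\,g(y_{i-1}),$$
where $g=\frac12(H_i(x_i,\cdot)-H_i(x_i',\cdot))$. The function $g$ takes values in $\{0,\pm1\}$ and is nonzero on at least a quarter of $\Sigma_{i-1}$. Testing against $g(\psi(y))$ gives
$$\|U_i(x,\cdot)-U_i(x',\cdot)\|_\psi\ge2\delta\Big(\frac14-\frac1{16}-\frac2{32}\Big)=\frac\delta4 .$$
Since $\psi$ is constant on blocks, $\|U(x,\cdot)-U(x',\cdot)\|_\phi\ge\delta/4-2\delta/32>\delta/8$. This contradiction shows that coordinate $i$ is revealed. □

**Theorem 2.** *For every action set $A$, every $C\ge2$ and every $\epsilon\le2^{-12}$, there is an MDP with coverage at most $C$ and $k_\epsilon(M)\ge\mathrm{tow}(2^{-22}|A|C/\epsilon^2)$.*

*Proof.* Let $A=\{1,\dots,|A|\}$, $\delta=16\epsilon$, $r=\lfloor C\rfloor$ and $N=1$. Put $t_\rho=(\rho-1)(|A|b+1)$ and $h=t_{r+1}-1$. The states are an absorbing sink and $r$ *regions* $\{\rho\}\times\Omega$, for $1\le\rho\le r$. The reward is $x_0/n_0$ at $(1,x)$ and zero elsewhere.

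Let $U^{\rho,a}$ be the kernel based at $t_\rho+(a-1)b$. Action $a$ at $(\rho,x)$ leads

- to $(\rho,y)$ with probability $(1/4+U^{\rho,a}(x,y))/|\Omega|$;
- if $\rho>1$, to $(\rho-1,y)$ with probability $(1+H_{t_\rho}(x_{t_\rho},y_{t_\rho-1}))/(4|\Omega|)$;
- to the sink otherwise.

Each region has mass at most $1/2$, so the coverage is at most $1+r/2\le C$.

Take an $\epsilon$-homogeneous partition. Since $2\epsilon<1/n_0$, region 1 is a union of blocks, and coordinate $t_1=0$ is revealed on all of it. Suppose that each of the regions $1,\dots,\rho$ is a union of blocks. Among the other states, those of region $\rho+1$ enter region $\rho$ with probability $1/4$, and the rest with probability zero. By induction, every region is a union of blocks.

Now suppose that coordinate $t_\rho$ is revealed on all of region $\rho$. States in one block are $2\epsilon$-close, and $2\epsilon=\delta/8$. Apply Lemma 7 to $U^{\rho,1},\dots,U^{\rho,|A|}$ in turn. It follows that coordinate $t_{\rho+1}-1$ is revealed on at least $31/32$ of region $\rho$. Let $\psi$ be its decoder.

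If $\rho<r$, consider two states of region $\rho+1$ that differ in coordinate $t_{\rho+1}$. Let $g$ be half the difference of their rows in $H_{t_{\rho+1}}$. Testing their transitions into region $\rho$ against $g\circ\psi$ gives a difference of at least $\frac12(\frac14-\frac2{32})>2\epsilon$. So coordinate $t_{\rho+1}$ is revealed on all of region $\rho+1$.

By induction, coordinate $h$ is revealed on at least $31/32$ of region $r$. Hence there are at least $\frac{31}{32}n_h\ge\mathrm{tow}(h)$ blocks, and $h\ge r|A|b\ge2^{-22}|A|C/\epsilon^2$. □

### 5.1 Degree Regularity in Graphs

Consider a partition $\phi$ of a simple undirected graph on $n$ vertices. Let $e(x,B)$ be the number of neighbors of $x$ in $B$, and let $\bar e(\phi(x),B)$ be its average over the block of $x$. The *deviation* of $x$ is $\frac1n\sum_B|e(x,B)-\bar e(\phi(x),B)|$, where the sum is over the blocks.

**Theorem 3.** *Every graph has a partition into $\mathrm{tow}(O(\epsilon^{-2}))$ blocks in which every vertex has deviation at most $\epsilon$. For all small $\epsilon$, there is a graph in which even average deviation at most $\epsilon$ requires $\mathrm{tow}(\Omega(\epsilon^{-2}))$ blocks.*

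*Proof.* For the upper bound, move from a vertex to each neighbor with probability $1/n$, and otherwise to a sink. Give reward 1 to the sink and 0 to the vertices. The coverage is at most 2. Apply Theorem 1 with $\epsilon/2$.

For the lower bound, let $\delta=2^{11}\epsilon$ and $h=b$, and let $U$ be the kernel based at 0. Join distinct $x,y\in\Omega$ independently with probability
$$W(x,y)=\frac14+U(x,y)+\frac{x_0+y_0}{4n_0}.$$
Let $N\to\infty$. By Hoeffding's inequality and a union bound over pairs of vertex sets, with high probability
$$\max_{B\subseteq\Omega}\sum_x\Big|e(x,B)-\sum_{y\in B}W(x,y)\Big|=o(n^2).$$
Fix such a graph with $N$ large. Suppose that a partition with fewer than $\mathrm{tow}(b)$ blocks has average deviation at most $\epsilon$. If we replace $e(x,B)$ by $\sum_{y\in B}W(x,y)$ and keep $\bar e$, the average deviation is at most $2\epsilon$.

Let $G$ be the set of vertices whose modified deviation is at most $128\epsilon$ and which satisfy $|\mathbb E_yU(x,y)|\le50\delta$. By Markov's inequality and Lemma 6 with $i=0$ and $q=1$, it has measure at least $1-\frac1{64}-\frac1{256}$.

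For $x,x'\in G$ in one block we have $\|W(x,\cdot)-W(x',\cdot)\|_\phi\le256\epsilon=\delta/8$. Comparing the means of these two functions gives $|x_0-x_0'|/(4n_0)\le101\delta$. For small $\epsilon$ this forces $x_0=x_0'$, and then $W(x,\cdot)-W(x',\cdot)=U(x,\cdot)-U(x',\cdot)$. Lemma 7 now gives at least $\frac{31}{32}n_b\ge\mathrm{tow}(b)$ blocks, a contradiction. □

The $\epsilon$-degular partitions of [7] have average deviation $O(\epsilon)$, so the lower bound applies to them. The irregularity used in [5] is the sum, over pairs of blocks $X,Y$, of
$$\max_{X'\subseteq X,\,Y'\subseteq Y}\big|e(X',Y')-d(X,Y)|X'||Y'|\big|,$$
where $d$ is the edge density. Take $Y'=Y$, and let $X'$ be the vertices of $X$ with more than the average number of neighbors in $Y$. This shows that irregularity at most $\epsilon n^2$ implies average deviation at most $2\epsilon$. Thus Theorem 3 contains the lower bound of [5].

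## 6 All States versus a Start Distribution

The $L_1$ condition was chosen in order to obtain Fact 1. We now show that the conclusion of Fact 1 already forces the tower.

Let $\gamma=1/2$. Call a partition *$\eta$-faithful* if, under every policy that is constant on blocks, the values of any two states of a block differ by at most $\eta$. Let $M^+$ have actions $A\times\{0,1\}$, where $(a,\beta)$ moves as $a$ does in $M$ and has reward $(R(x,a)+\beta)/2$. The coverage is unchanged.

**Lemma 8.** *For $\eta\le1/72$, an $\eta$-faithful partition of $M^+$ is a $36\eta$-homogeneous partition of $M$.*

*Proof.* Fix an action $a$, with transition matrix $P_a$ and reward vector $R_a$. Let $J=(I-P_a/2)^{-1}$. Choose a representative in each block, and let $\bar v$ be the block-constant function that agrees with $v$ at the representatives. All norms here are maximum norms.

For block-constant $g$ with values in $[0,1]$, consider the policy that plays $(a,1)$ with probability $g$ and $(a,0)$ otherwise. Its value is $J(R_a+g)/2$. Taking $g=0$ gives $\|JR_a-\overline{JR_a}\|\le2\eta$. Splitting an arbitrary block-constant $g$ into positive and negative parts gives $\|Jg-\overline{Jg}\|\le4\eta\|g\|$. Therefore
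$$\|g\|\le\tfrac32\|Jg\|\le\tfrac32\|\overline{Jg}\|+6\eta\|g\|,$$
and so $\|g\|\le2\|\overline{Jg}\|$. The linear map $g\mapsto\overline{Jg}$ on block-constant functions is thus injective, and hence onto.

Given a block-constant $f$ with $\|f\|\le1$, we can now write $Jg=f+e$ with $g$ block-constant, $\bar e=0$ and $\|e\|\le8\eta$. Then $P_af=2(f-g)+2e-P_ae$, so $\|P_af-\overline{P_af}\|\le32\eta$. Maximizing over $f$ bounds by $32\eta$ the $L_1$ distance between the block distributions of a state and its representative.

For the rewards, write $R_a=v-P_av/2$ with $v=JR_a$. Since $\|\bar v\|\le2$ and $\|v-\bar v\|\le2\eta$, we get $\|R_a-\overline{R_a}\|\le2\eta+\frac12(64\eta+4\eta)=36\eta$. □

Conversely, an $\epsilon$-homogeneous partition is $8\epsilon$-faithful by Fact 1. Theorem 1, and Theorem 2 with $\lfloor|A|/2\rfloor$ actions, now give the following.

**Theorem 4.** *Let $\gamma=1/2$, $|A|\ge2$ and $C\ge2$, and let $\eta$ be sufficiently small. Over MDPs with coverage at most $C$, the worst-case size of the smallest $\eta$-faithful partition is $\mathrm{tow}(\Theta(|A|C/\eta^2))$.*

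The tower disappears if values have to be right only on average over a start distribution. This is the MDP counterpart of the weak regularity lemma of Frieze and Kannan [6].

**Theorem 5.** *For every MDP and start distribution $\nu$, there are a partition $\phi$ with $\exp(O(|A|^2C^3\epsilon^{-2}\log K))$ blocks and an MDP $\hat M$ on its blocks such that, for every $\gamma$ and every policy $\pi$ of $\hat M$,*
$$\mathbb E_{x\sim\nu}\,|V_M^{\pi\circ\phi}(x)-V_{\hat M}^\pi(\phi(x))|\le4\epsilon V_{max}^2 .$$
*An optimal policy of $\hat M$ loses at most $8\epsilon V_{max}^2$ in $M$ when started from $\nu$.*

*Proof.* Replace $\mu$ by $\max(\mu,\nu)$, which at most doubles $C=\mu(S)$. Section 3 still applies, since it uses only $P(x,y,a)\le\mu(y)$. Partition the states by their $N$-labels, with $N=\lceil|A|^2C^3/\epsilon^2\rceil$. Define $\hat M$ by averaging rewards and transitions over each block with weights $\mu$. Blocks of mass zero are never visited and are treated arbitrarily.

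Let $v=V_{\hat M}^\pi\circ\phi$ and $v_a(y,a')=v(y)1[a'=a]$, so that $\|v_a\|\le V_{max}\sqrt C$. Let $\Delta(x)$ be the maximum over $a$ of the distance between $R(x,a)+\gamma\langle p_x,v_a\rangle$ and its block average. That average is $Q_{\hat M}^\pi(\phi(x),a)$.

By (4), $\Delta\le3\epsilon V_{max}+\Delta'$, where $\Delta'$ is defined in the same way from $\langle p_x-E_Np_x,v_a\rangle$. Subtracting block averages does not increase an $L_2(\mu)$ norm. So (2) and Cauchy–Schwarz give
$$\sum_x\mu(x)\Delta'(x)\le\sqrt C\cdot|A|CV_{max}/\sqrt N\le\epsilon V_{max}.$$
Under any policy started from $\nu$, the law of the state $x_i$ at time $i$ is at most $\mu$ pointwise. Hence $\mathbb E\sum_i\gamma^i\Delta(x_i)\le4\epsilon V_{max}^2$.

The Bellman residual of $v$ under $\pi\circ\phi$ is at most $\Delta$ in absolute value, and telescoping proves the first claim. If $\pi$ is optimal in $\hat M$, then $R_a+\gamma P_av-v\le\Delta$ for every $a$. Telescoping along an optimal policy of $M$ gives $\mathbb E_\nu(V_M^*-v)\le4\epsilon V_{max}^2$, which proves the second. □

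## 7 Sparse Markov Decision Processes

Call the transitions *$D$-sparse* if every state has at most $D$ successors over all actions, and every nonzero transition probability is at least $1/D$. Let $n=|S|$.

In this regime even a directed path with a reward at its end needs $n$ blocks when $\epsilon<1/2$. We therefore let $\tilde k_\epsilon(M)$ be the least number of blocks when Definition 2 may fail on a set $Z$ of at most $\epsilon n$ states.

**Definition 4.** *The reach $m_\epsilon$ of the transition graph is the least $m$ such that, after deleting some set of at most $\epsilon n$ states, every remaining state can reach at most $m$ states, itself included.*

We show that the reach governs the logarithm of the model size, from above and from below.

**Lemma 9.** *For $D$-sparse transitions and any rewards, $\log\tilde k_\epsilon(M)=O(|A|Dm_\epsilon\log(Dm_\epsilon/\epsilon))$.*

*Proof.* Let the deleted set be $Z$, and make it one block. For $x\notin Z$, take the graph reachable from $x$ outside $Z$, rooted at $x$, with one extra vertex for $Z$. Label it with the rewards rounded down to multiples of $\epsilon$ and the probabilities rounded down to multiples of $\epsilon/D$. Group the states by the isomorphism type of this labeled graph.

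Each of its at most $m_\epsilon$ ordinary vertices is described by $O(|A|D\log(Dm_\epsilon/\epsilon))$ bits. An isomorphism matches the successors of two roots, and matched successors again have the same type. Hence states of the same type are $\epsilon$-close. □

**Lemma 10.** *Let the transitions be $D$-sparse, let $\epsilon\le(16D)^{-4}$, and suppose that $m_{8\epsilon}\ge4$. Give each state an independent uniform reward in $[0,1]$, the same for all actions. With probability at least $1-2\epsilon^{\epsilon n/2}$,*
$$\tilde k_\epsilon(M)>\min\Big\{2^{m_{8\epsilon}},\ \frac{\epsilon n}{D\log n}\Big\}.$$

*Proof.* Let $m=m_{8\epsilon}$, and let $k$ be the integer part of the minimum. We show that a partition with at most $k$ blocks gives a short description of many rewards. Let $Z$ be its exceptional set.

Start with $Y=\emptyset$. While some state reaches at least $m$ states in the graph without $Z\cup Y$, call it a *seed* and add those states to $Y$. When this stops, the definition of $m$ forces $|Z\cup Y|>8\epsilon n$. So $u=|Y|$ exceeds $7\epsilon n$. There are at most $u/m$ seeds, and $Y$ is exactly the set reachable from them outside $Z$.

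Since $2\epsilon<1/D$, all nonexceptional states of a block lead to the same set of at most $D$ blocks. Thus the following data determine the block of every state in $Y$, and its reward to within $2\epsilon$. For a given $u$ we bound the number of choices for each item.

1. The set $Z$: at most $(e/\epsilon)^{\epsilon n}$.
2. For each block, a list of $D$ successor blocks and its reward rounded to a multiple of $\epsilon$: at most $(2k^D/\epsilon)^k\le(4/\epsilon)^{\epsilon n}$.
3. The seeds: at most $(enm/u)^{u/m}\le(2\epsilon^{-1/4})^u$, since $m\ge4$ and $u\ge\epsilon n$.
4. The blocks of the seeds: at most $k^{u/m}\le2^u$.
5. For every other state of $Y$, the position of its block in the list of its parent's block: at most $D^u$. Parents refer to a fixed search forest determined by $Z$ and the seeds.

Any one choice agrees with the random rewards with probability at most $(4\epsilon)^u$. The probability that the partition exists is therefore at most
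$$\sum_{u>7\epsilon n}(4e/\epsilon^2)^{\epsilon n}(16D\epsilon^{3/4})^u\le\sum_{u>7\epsilon n}\epsilon^{u/2-3\epsilon n}\le2\epsilon^{\epsilon n/2}. \qquad □$$

If $m_{8\epsilon}$ is unbounded in a family of transition graphs, then so is the bound of Lemma 10, because $n\ge m_{8\epsilon}$. Since $m_\epsilon$ is monotone in $\epsilon$, the two lemmas give the following characterization.

**Theorem 6.** *Fix $A$, $D$ and a family of $D$-sparse transition functions. The following are equivalent.*

1. *For every $\epsilon$, the size $\tilde k_\epsilon$ is bounded over all members of the family and all reward functions.*
2. *For every $\epsilon$, the reach $m_\epsilon$ is bounded over the family.*

For undirected graphs of bounded degree the second condition is hyperfiniteness [3]. For acyclic graphs of bounded degree it is the hypershallow property of [1].

A large grid world of fixed dimension $d$ has $m_\epsilon=\Theta(\epsilon^{-d})$. For typical rewards its minimal model thus has $\exp(\tilde\Theta(\epsilon^{-d}))$ states, however large the grid is. On a bounded degree expander, $m_{8\epsilon}=\Omega(n)$ for small $\epsilon$, and typical rewards require $\Omega(\epsilon n/\log n)$ states.
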